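\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Minimax Online Variance Reduction with Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An importance sampler can use prior knowledge by mixing $k$ fixed distributions and learning the weights online. When no component exceeds $c$ times the uniform distribution, the best known regret after $T$ rounds is $\tO(k^{3/8}c^{1/5}T^{4/5})$. We give an algorithm with regret
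\[
\cO\big(\min\{(c\log k)^{1/4}T^{3/4},\ (k\log\log T)^{1/3}T^{2/3}\}\big)
\]
against adaptive adversaries, whose expected amortized time per round is $\cO(k\log T)$. A slightly sharper form of this bound is optimal up to a universal constant for all $c\ge3$, $k\ge4$ and $T\le e^k$. In particular, the iterated logarithm is necessary. Under full information, we show that the minimax regret is $\Theta(\sqrt T)$, whatever the number of components.
\end{abstract}

\section{Introduction}
Stochastic solvers for Empirical Risk Minimization (ERM) replace an average over $n$ datapoints by an estimate computed from a sampled point. Their progress depends on the variance of this estimate, and adaptive importance sampling tries to lower it by learning which points to draw.

Learning one probability per point takes at least a pass over the data. \citet{borsos2019} therefore proposed to fix $k$ sampling distributions in advance and to learn only their mixture weights. If squared losses are at most $L$ and no component gives a point more than $c/n$ mass, their algorithm VRM has expected regret $\tO(Lk^{3/8}c^{1/5}T^{4/5})$ against the best mixture in hindsight (their Theorem~5). With full information they obtain $\tO(Lk^{1/2}T^{2/3})$ (their Theorem~4).

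\paragraph{How many components can one afford?}
A larger collection of proposals contains a better mixture, but the guarantee of VRM is vacuous once $k$ exceeds $T^{8/15}$. We show that even exponentially many components can be used, and we determine their cost. Put $\bar c=\min\{\lceil c\rceil,k\}$ and $T_0=k^4/\bar c^{\,3}$. For $c\ge3$, $k\ge4$ and $T\le e^k$, the minimax regret is, up to universal constants,
\begin{equation}\label{eq:rate}
L\cdot\begin{cases}
\min\big\{T,\ \big(\bar c\,\log(eT_0/T)\big)^{1/4}\,T^{3/4}\big\} & \text{if } T\le T_0,\\[1mm]
\big(k\,\log\log(e^eT/T_0)\big)^{1/3}\,T^{2/3} & \text{if } T>T_0.
\end{cases}
\end{equation}
Specifically, we:
\begin{itemize}
\item prove regret $L(3\sqrt T+4)$ under full information, which has the optimal order (Theorem~\ref{thm:full});
\item attain \eqref{eq:rate} under partial feedback for all $k$, $c$ and $T$, with a high-probability version, in time nearly linear in $k$ (Theorem~\ref{thm:main} and Lemma~\ref{lem:time});
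\item prove the matching lower bound (Theorem~\ref{thm:lower}).
\end{itemize}
For $T>e^k$, a factor $\cO((\log\log T/\log k)^{1/3})$ remains between our upper and lower bounds.

\medskip\noindent\textbf{Related Work:}
Sampling individual points was cast as a bandit problem by \citet{namkoong2017} and \citet{salehi2017}. For that case, \citet{borsos2018} prove regret $\cO(L\sqrt T)$ under full information. Under partial feedback they prove $74Ln^{1/3}T^{2/3}$ for oblivious adversaries, and the same order up to logarithms for adaptive ones. Their analysis uses a closed form for the best distribution, which mixtures lack, and our lower bound rules out a bound $\cO(Lk^{1/3}T^{2/3})$ for general mixtures. Later work on individual points or clients studies dynamic regret \citep{elhanchi2020,zhao2021}. In Monte Carlo integration, \citet{he2014} optimize mixture weights for a fixed integrand. For the adversarial mixture problem we know of no improvement on \citet{borsos2019}, and of no earlier lower bound.

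Our update is a form of Prod \citep{cesabianchi2007}. \citet{orseau2017} showed that Prod tolerates the unbounded gradients of mixtures under the logarithmic loss. Componentwise Prod updates and geometric grids appear in \citet{koolen2015}, where the grid holds learning rates; ours holds the mixture weights themselves. The analysis uses Maurey's sampling argument \citep{pisier1981} and the PAC-Bayesian treatment of martingales \citep{seldin2012}. The two regimes in \eqref{eq:rate} resemble those of convex aggregation \citep{tsybakov2003}, and the lower bound uses the hypercube method of \citet{assouad1983}.

\section{Problem Setup}
We adopt the model of \citet{borsos2019}. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. We are given distributions $p_1,\dots,p_k$ on $[n]$ and write $p(i)=(p_1(i),\dots,p_k(i))$. In round $t$, point $i$ has loss $\ell_t(i)$. Under weights $w\in\Delta_k$, the importance-weighted estimate of the average loss has second moment $f_t(w)/n^2$, and we set
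\[
f_t(w)=\sum_{i=1}^n\frac{\ell_t^2(i)}{w^\intercal p(i)},\qquad
\regret_T=\frac1{n^2}\Big(\sum_{t=1}^Tf_t(w_t)-\min_{w\in\Delta_k}\sum_{t=1}^Tf_t(w)\Big).
\]
We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

\begin{framed}
\noindent\textbf{Protocol.} For $t=1,\dots,T$: the player selects $w_t\in\Delta_k$; the adversary, knowing $w_t$ and the past, selects $\ell_t$; a point $I_t\sim w_t^\intercal p$ is drawn; the player pays $f_t(w_t)/n^2$ and observes only $I_t$ and $\ell_t(I_t)$.
\end{framed}

\paragraph{Assumption 1}
For all $t,i,j$ we have $\ell_t^2(i)\le L$ and $p_j(i)\le c/n$. The last component $p_k$ is uniform.

\medskip
These are the conditions of \citet{borsos2019}, who append the uniform component if it is missing. The player knows $T$, $L$, $c$ and the components. Minimax regret refers to the worst case over $n$, the components and the adversary. Logarithms are natural unless marked otherwise, and $\cO$ hides only universal constants.

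It is convenient to work with densities. For a function $g$ on $[n]$ let $\av g=\frac1n\sum_ig(i)$, and for $w\in\mathbb R_{\ge0}^k$ define
\[
\phi_j=np_j,\qquad q_w=\sum_jw(j)\phi_j,\qquad a_t=\ell_t^2/L,\qquad
F_t(q)=\av{a_t/q},\qquad F=\sum_{t=1}^TF_t .
\]
Then $0\le\phi_j\le c$, $\phi_k\equiv1$, $0\le a_t\le1$ and $f_t(w)/n^2=LF_t(q_w)$. Let $q_*=q_{w_*}$ minimize $F$ over $\mathcal Q=\{q_w:w\in\Delta_k\}$. Since $1\in\mathcal Q$, we have $F(q_*)\le T$.

\section{Full Information Setting}
Suppose first that the whole vector $\ell_t$ is revealed, and write $q_t=q_{w_t}$. For $\gamma>0$ let $q_\gamma=(q_*+\gamma)/(1+\gamma)\in\mathcal Q$. Following \citet{borsos2019}, we split the regret at this smoothed comparator:
\[
\frac{\regret_T}{L}=\underbrace{\sum_tF_t(q_t)-F(q_\gamma)}_{(A)}+\underbrace{F(q_\gamma)-F(q_*)}_{(B)} .
\]
Because $q_\gamma\ge q_*/(1+\gamma)$, we have $(B)\le\gamma T$.

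To control $(A)$, we follow the regularized leader with the regularizer $\av{1/q}$ of \citet{borsos2018}. We apply it to each cost \emph{plus its own linearization}:
\begin{equation}\label{eq:ftrl}
h_t(q)=\av{\frac{a_t}{q}-\frac{a_tq}{q_t^2}},\qquad
q_t=\arg\min_{q\in\mathcal Q}\Big\{\av{1/q}+\sum_{\tau<t}h_\tau(q)\Big\}.
\end{equation}
The convex part of $h_t$ bounds the movement of the leader in terms of $V=\sum_t\av{a_t/q_t^2}$, with no reference to $k$. The linear part makes $V$ appear in the regret against the uniform distribution, which forces $V=\cO(T)$. Appendix~\ref{app:full} proves the resulting bound.

\begin{lemma}\label{lem:full}
The rule \eqref{eq:ftrl} satisfies $(A)\le\frac1{2\gamma}+\sqrt{2T}+4$ for every $\gamma>0$.
\end{lemma}

Taking $\gamma=1/\sqrt{2T}$ gives the first claim below. The second is also proved in Appendix~\ref{app:full}.

\begin{theorem}\label{thm:full}
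Under full information, \eqref{eq:ftrl} has $\regret_T\le L(3\sqrt T+4)$. For $k,c\ge2$, the minimax expected regret is at least $L\sqrt T/16$.
\end{theorem}

\section{The Partial Information Setting}
We now return to the actual protocol. If a comparator has density $q$ at a point where the player has density $Q$, its advantage there is proportional to $1-Q/q\le1$. Linearization replaces this by $q/Q-1$, which can be very large. Our algorithm, \emph{Variance Reduction with Dyadic weights} (VRD), keeps this saturation while treating the components separately. For each $j$ it maintains a distribution $P_j$ over possible values of $w(j)$, and it uses the mean of $P_j$ as an unnormalized weight.

The parameters are $\gamma\in(0,1]$ and $\beta>0$. Set
\[
N=\lceil\bar c/\gamma\rceil,\qquad s=N+\bar c\le3\bar c/\gamma,\qquad
\V=\{0\}\cup\{2^m/s:\ m=0,\dots,\lceil\log_2s\rceil\}\subset[0,2].
\]
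The prior on $\V$ is $\pi(v)=e^{-\beta sv}/Z$, where $Z$ normalizes. We also put $\eta=\gamma^2/450$ and $H=\beta s+k\log Z$.

\begin{algorithm}[h]
\caption{VRD}\label{alg:vrd}
\begin{algorithmic}[1]
\STATE $P_j=\pi$ for all $j\in[k]$
\FOR{$t=1,\dots,T$}
\WHILE{$\sum_j\mean(P_j)>1+\gamma$}
\STATE \emph{shrink:} for all $j$, multiply $P_j(v)$ by $e^{-\gamma v/2}$ and renormalize $P_j$
\ENDWHILE
\STATE $x_t(j)=\mean(P_j)$, \quad $m_t=\gamma+\sum_jx_t(j)$, \quad $w_t=(x_t+\gamma e_k)/m_t$
\STATE draw $I_t\sim w_t^\intercal p$; evaluate $Q_t=q_{x_t}+\gamma$ and $\theta_t=\eta m_ta_t/Q_t^2$ at $I_t$
\STATE \emph{update:} for all $j$, multiply $P_j(v)$ by $1+\theta_t(I_t)\,(v-x_t(j))\,\phi_j(I_t)/Q_t(I_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $m_t\le1+2\gamma\le3$ and $Q_t\ge\gamma$, at every point we have
\begin{equation}\label{eq:theta}
0\le\theta_t\le\frac{\gamma}{150\,Q_t}\le\frac1{150}.
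\end{equation}
Also $x_t(j)\phi_j\le Q_t$. The update factors are therefore positive, and they average to one under $P_j$. Hence each $P_j$ remains a distribution with full support. In particular $P_j(0)>0$, so the inner loop terminates.

The played density is $Q_t/m_t$, with cost $m_tF_t(Q_t)$. Writing $\Delta_{k,s}=\{u\in\Delta_k:su\in\mathbb Z^k\}$, we obtain
\begin{equation}\label{eq:decomp}
\frac{\regret_T}{L}\le2\gamma T+(1+2\gamma)\Big[
\underbrace{\sum_tF_t(Q_t)-\min_{u\in\Delta_{k,s}}F(q_u)}_{(A)}
+\underbrace{\min_{u\in\Delta_{k,s}}F(q_u)-F(q_*)}_{(B)}\Big].
\end{equation}
We begin with the cost of discretization.

\begin{lemma}\label{lem:B}
In \eqref{eq:decomp}, $(B)\le\gamma T$.
\end{lemma}
\begin{proof}
Note that $s/N\le1+\gamma$. If $\bar c=k$, the integers $\lceil Nw_*(j)\rceil$ sum to at most $s$. So some $u\in\Delta_{k,s}$ has $q_u\ge(N/s)q_*$, and $F(q_u)\le(1+\gamma)F(q_*)$.

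Otherwise $\bar c\ge c$. Draw $j_0,\dots,j_N$ independently from $w_*$ and let $u=(\bar ce_k+e_{j_1}+\dots+e_{j_N})/s$. Fix $i$ with $q_*(i)>0$. The variables $X_m=\phi_{j_m}(i)$ lie in $[0,\bar c]$ and have mean $q_*(i)$. By independence and then symmetry,
\[
\E\frac{q_*(i)}{q_u(i)}=s\,\E\frac{X_0}{\bar c+X_1+\dots+X_N}
\le s\,\E\frac{X_0}{X_0+\dots+X_N}\le\frac s{N+1}\le1+\gamma .
\]
Points with $q_*(i)=0$ have zero loss in every round, because $F(q_*)$ is finite. Hence $\E F(q_u)\le(1+\gamma)F(q_*)$. In both cases the claim follows from $F(q_*)\le T$.
\end{proof}

\begin{lemma}\label{lem:A}
Against any adaptive adversary there is a random variable $W>0$ with $\E W\le1$ such that, in \eqref{eq:decomp},
\[
(A)\le(2H+\log W)/\eta .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Round each coordinate of the comparator to $\V$ at random, preserving its mean. This changes densities by at most a factor of two. So wherever the comparator's density is not much larger than $Q_t$, the linearized advantage is preserved exactly in expectation. Elsewhere the advantage is saturated, and the factor of two is harmless. The uniform mass $\gamma$ leaves a slack of $\gamma/Q_t$ at every point, which by \eqref{eq:theta} absorbs all second-order terms. A change of measure then handles all comparators at once. The full proof is in Appendix~\ref{app:partial}.
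\end{proof}

It remains to balance $\gamma T$ against $H/\gamma^2$. Define
\begin{equation}\label{eq:tuning}
\begin{array}{llll}
\Lambda=\log(eT_0/T), & \Gamma=(\bar c\Lambda/T)^{1/4}, & \beta=\Lambda, & \text{if }T\le T_0,\\[1mm]
\Lambda=\log(e+\log(T/T_0)), & \Gamma=(k\Lambda/T)^{1/3}, & \beta=(T_0/T)^{1/3}, & \text{if }T>T_0 .
\end{array}
\end{equation}
In the second case $\Gamma=(\bar c/k)(\Lambda T_0/T)^{1/3}\le1$, so the rate \eqref{eq:rate} always equals $LT\min\{1,\Gamma\}$. If $\Gamma\ge1$, uniform sampling attains it. The other case is our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma<1$, and run VRD with $\gamma=\Gamma$ and $\beta$ as in \eqref{eq:tuning}. Against any adaptive adversary,
\[
\E[\regret_T]=\cO(L\Gamma T)
=\cO\Big(L\min\big\{(c\log(ek))^{1/4}T^{3/4},\ (k\log\log(e^eT))^{1/3}T^{2/3}\big\}\Big).
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
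$\regret_T=\cO\big(L\Gamma T+L\Gamma^{-2}\log(1/\delta)\big)$.
\end{theorem}
\begin{proof}[Proof sketch]
The choice \eqref{eq:tuning} gives $H\le5\gamma^3T$, and we insert Lemmas~\ref{lem:B} and~\ref{lem:A} into \eqref{eq:decomp}. Appendix~\ref{app:partial} contains the calculation.
\end{proof}

\section{Efficient Implementation}
VRM maintains a $k\times k$ matrix and solves a quadratic program in each round. VRD stores $k|\V|$ numbers and needs no optimization subroutine. Only the length of its inner loop requires an argument, given in Appendix~\ref{app:partial}.

\begin{lemma}\label{lem:time}
In the setting of Theorem~\ref{thm:main}, the expected total number of shrink steps is $\cO(\gamma T)$. Consequently VRD uses $\cO(kT\log T)$ arithmetic operations in expectation. In addition, each round draws once from one component and evaluates $p(I_t)$.
\end{lemma}

\section{Lower Bounds}
Let $\Gamma'=\Gamma$ if $T\le T_0$, and $\Gamma'=(k\min\{\Lambda,\log k\}/T)^{1/3}$ if $T>T_0$.

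\begin{theorem}\label{thm:lower}
For all $c\ge3$, $k\ge4$ and $T\ge1$, there are $n$ and components satisfying Assumption~1 such that every player, on some fixed loss sequence satisfying Assumption~1, has
\[
\E[\regret_T]\ge10^{-4}\,LT\min\{1,\Gamma'\}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Half of the data carries large losses, which makes it costly to sample the other half. That other half consists of pairs of cells. In an active pair, one cell produces rare losses and the other produces none. The player cannot identify the right cell in time and must cover both. The comparator needs only one component to cover the right cells of $r$ pairs, provided there are $2^r$ components to choose from. This gives the first regime.

For the second regime we reuse the components in $S=2^r$ stages, at geometrically decreasing weights. Each stage retires one component per group. The large losses are arranged so that retired components are free to keep, while the others become more expensive. A group of $2S-1$ components thus hides $S\log_2S$ bits. There is room for $S$ of order $\min\{k,\log(T/T_0)\}$, which produces the iterated logarithm. The full proof is in Appendix~\ref{app:lower}.
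\end{proof}

If $T_0<T\le e^k$, then $\Lambda\le\log(e+k)\le2\log k$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give the following.

\begin{corollary}
For $c\ge3$, $k\ge4$ and $T\le e^k$, the minimax expected regret is \eqref{eq:rate} up to universal constants, for oblivious and for adaptive adversaries.
\end{corollary}

\section{Conclusion}
Under full information, the number of components has no effect on the minimax order of the regret. Under partial feedback it enters logarithmically up to the horizon $T_0$, and through $(k\log\log T)^{1/3}$ for much longer horizons. One algorithm, nearly linear in $k$, covers both regimes. We have not optimized its constants. The exact order remains open when $\log T$ is superpolynomial in $k$, where our bounds differ by at most $\cO((\log\log T)^{1/3})$.

\begin{thebibliography}{99}
\bibitem[Assouad(1983)]{assouad1983}
Assouad, P. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 296, 1983.

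\bibitem[Borsos et~al.(2018)]{borsos2018}
Borsos, Z., Krause, A., and Levy, K.~Y. Online variance reduction for stochastic optimization. In \emph{COLT}, 2018.

\bibitem[Borsos et~al.(2019)]{borsos2019}
Borsos, Z., Curi, S., Levy, K.~Y., and Krause, A. Online variance reduction with mixtures. In \emph{ICML}, 2019. arXiv:1903.12416.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[El~Hanchi \& Stephens(2020)]{elhanchi2020}
El~Hanchi, A. and Stephens, D.~A. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In \emph{NeurIPS}, 2020.

\bibitem[He \& Owen(2014)]{he2014}
He, H.~Y. and Owen, A.~B. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.

\bibitem[Koolen \& van Erven(2015)]{koolen2015}
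Koolen, W.~M. and van Erven, T. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem[Namkoong et~al.(2017)]{namkoong2017}
Namkoong, H., Sinha, A., Yadlowsky, S., and Duchi, J.~C. Adaptive sampling probabilities for non-smooth optimization. In \emph{ICML}, 2017.

\bibitem[Orseau et~al.(2017)]{orseau2017}
Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.

\bibitem[Pisier(1981)]{pisier1981}
Pisier, G. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Salehi et~al.(2017)]{salehi2017}
Salehi, F., Celis, L.~E., and Thiran, P. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.

\bibitem[Seldin et~al.(2012)]{seldin2012}
Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. PAC-Bayesian inequalities for martingales. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

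\bibitem[Tsybakov(2003)]{tsybakov2003}
Tsybakov, A.~B. Optimal rates of aggregation. In \emph{COLT}, 2003.

\bibitem[Zhao et~al.(2021)]{zhao2021}
Zhao, B. et~al. Adaptive client sampling in federated learning via online learning with bandit feedback. arXiv:2112.14332, 2021.
\end{thebibliography}

\appendix

\section{Full Information Setting Proofs}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Let $U_t=1+\sum_{\tau\le t}a_\tau$ and $J_t(q)=\av{1/q}+\sum_{\tau\le t}h_\tau(q)$. Then $J_t(q)$ is $\av{U_t/q}$ plus a linear function, so its minimizer over $\mathcal Q$ is unique and strictly positive. By Jensen's inequality, $\min J_0=1$.

Fix a positive $q\in\mathcal Q$ and put $y=q/q_t$. First-order optimality of $q_t$ gives
\[
J_{t-1}(q)-J_{t-1}(q_t)\ge\av{U_{t-1}\Big(\frac1q-\frac1{q_t}+\frac{q-q_t}{q_t^2}\Big)}
=\av{\frac{U_{t-1}(y+1/y-2)}{q_t}}.
\]
Add $h_t(q)=\av{a_t(1/y-y)/q_t}$. Since $a_t\le U_{t-1}$, the AM--GM inequality yields
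\begin{align*}
J_t(q)-\min J_{t-1}
&\ge\av{\frac{(U_{t-1}-a_t)y+(U_{t-1}+a_t)/y-2U_{t-1}}{q_t}}\\
&\ge2\av{\frac{(U_{t-1}^2-a_t^2)^{1/2}-U_{t-1}}{q_t}}
\ge-2\av{\frac{a_t^2}{U_{t-1}q_t}}.
\end{align*}
Minimizing over $q$ and summing shows that $\min J_T\ge1-2D$, where $D=\sum_t\av{a_t^2/(U_{t-1}q_t)}$. Thus
\begin{equation}\label{eq:hreg}
-\sum_th_t(q)\le\av{1/q}-1+2D\qquad\text{for all positive }q\in\mathcal Q .
\end{equation}
Since $U_t\le2U_{t-1}$, at every point $\sum_ta_t/U_{t-1}^2\le2\sum_t(1/U_{t-1}-1/U_t)\le2$. By Cauchy--Schwarz and $a_t\le1$, it follows that $D\le\sqrt{2V}$. Taking $q\equiv1$ in \eqref{eq:hreg} gives $V\le T+2\sqrt{2V}$. Hence $\sqrt V\le\sqrt T+2\sqrt2$ and $D\le\sqrt{2T}+4$.

Finally, $q/q_t^2+1/q\ge2/q_t$ implies $F_t(q_t)-F_t(q)\le-h_t(q)/2$. Apply \eqref{eq:hreg} to $q_\gamma$, for which $\av{1/q_\gamma}-1\le1/\gamma$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:full}]
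Take $n=2$ and $\phi_1=\dots=\phi_{k-1}=(2,0)$. The mixtures are $q=(2-y,y)$ with $y\in[0,1]$; let $y_t$ be the player's choice. If $a_t=(1,0)$, then $F_t(q)-\frac14\in[y/8,y/4]$.

Suppose that the expected regret on this constant sequence is below $L\sqrt T/16$. Then $\E y_\tau\le1/(2\sqrt T)$ for some $\tau$. Change $a_\tau$ to $(1,1)$, which does not affect the law of $y_\tau$. By Jensen's inequality, the player now has $\E\sum_tF_t(q_t)\ge T/4+\sqrt T$. The mixture with $y=1/\sqrt T$ has $F\le T/4+\frac34\sqrt T$, so the expected regret is at least $L\sqrt T/4$.
\end{proof}

\section{Partial Information Setting Proofs}\label{app:partial}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
For $v\in\V^k$ define the following functions on $[n]$:
\[
\Pi_t^v=\prod_{j=1}^k\Big(1+\theta_t\frac{(v(j)-x_t(j))\phi_j}{Q_t}\Big),\qquad
Y_t^v=\frac{q_v+\gamma}{Q_t},\qquad \xi_t^v=\min\{Y_t^v,12\}-1 .
\]
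Define also the number
\[
b_t^v=\eta\av{\frac{a_t}{Q_t}\Big(\xi_t^v-\frac\gamma{Q_t}\Big)}.
\]
All of these are determined before $I_t$ is drawn.

Let $u$ minimize $F(q_u)$ over $\Delta_{k,s}$. Each $u(j)$ belongs to $\V$ or lies between two consecutive positive elements of $\V$. Let $\rho_j$ be the distribution with mean $u(j)$ on that element or those two elements, and let $\rho=\rho_1\otimes\dots\otimes\rho_k$. On the support of $\rho$ we have $u/2\le v\le2u$. Moreover,
\begin{equation}\label{eq:kl}
\KL(\rho\,\|\,\pi^{\otimes k})\le\sum_j\E_{v\sim\rho_j}\log\frac1{\pi(v)}=\beta s+k\log Z=H .
\end{equation}
The distribution $\rho$ depends on the entire run. We will use it only in inequalities that hold on every run.

\medskip\noindent\textbf{Rounding.}
Fix $t$ and a point, and let $y=\E_\rho Y_t^v=(q_u+\gamma)/Q_t$. We have $y/2\le Y_t^v\le2y$ on the support of $\rho$. If $y\le6$, no truncation occurs and $\E_\rho\xi_t^v=y-1$. If $y>6$, then $\xi_t^v\ge2$. Using $\gamma/Q_t\le1$, we get in both cases
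\[
\E_\rho\xi_t^v-\frac\gamma{Q_t}\ge\min\Big\{\frac{q_u}{Q_t}-1,\ 1\Big\}\ge1-\frac{Q_t}{q_u}
\]
wherever $q_u>0$. Where $q_u=0$ we have $a_t=0$, since $F(q_u)$ is finite. Multiplying by $\eta a_t/Q_t$, averaging over points and summing over $t$ gives
\begin{equation}\label{eq:round}
\eta\cdot(A)\le\E_\rho\sum_tb_t^v .
\end{equation}

\noindent\textbf{Potential.}
We track $K=\sum_j\KL(\rho_j\|P_j)\ge0$, which starts at a value at most $H$. For $v\in[0,2]$,
\[
e^{-\gamma v/2}\le1-\frac{\gamma v}2+\frac{\gamma^2v^2}8\le1-\frac\gamma2\Big(1-\frac\gamma2\Big)v .
\]
Before a shrink step, $(1-\frac\gamma2)\sum_j\mean(P_j)\ge(1-\frac\gamma2)(1+\gamma)\ge1$. The step therefore changes $K$ by
\begin{equation}\label{eq:shrink}
\frac\gamma2\sum_j\mean(\rho_j)+\sum_j\log\E_{v\sim P_j}e^{-\gamma v/2}
\le\frac\gamma2\Big(\sum_j\mean(\rho_j)-1\Big).
\end{equation}
This holds for any $\rho_1,\dots,\rho_k$, and for ours the right side is zero. The update in round $t$ changes $K$ by exactly $-\E_\rho\log\Pi_t^v(I_t)$. Hence
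\begin{equation}\label{eq:pot}
\E_\rho\sum_t\log\Pi_t^v(I_t)\le H .
\end{equation}

\noindent\textbf{One round.}
Fix $v\in\V^k$, a round and a point, and let $z_j=(v(j)-x_t(j))\phi_j/Q_t$. Put $z^\pm=\sum_j\max\{\pm z_j,0\}$. Then $z^-\le q_{x_t}/Q_t\le1$ and $Y_t^v=1+z^+-z^-$. So
\[
\alpha:=\xi_t^v+z^-=\min\{z^+,\,11+z^-\}\in[0,12].
\]
Grouping the factors of $\Pi_t^v$ by the sign of $z_j$ gives
$\Pi_t^v\ge(1+\theta_tz^+)(1-\theta_tz^-)\ge(1+\theta_t\alpha)(1-\theta_tz^-)$.
We use $1/(1-x)\le1+x+2x^2$ on $[0,\frac12]$, then $1/(1+x)\le\min\{1,1-x+x^2\}$ for $x\ge0$, and finally \eqref{eq:theta}:
\[
\frac1{\Pi_t^v}\le\frac{1+\theta_tz^-+2\theta_t^2}{1+\theta_t\alpha}
\le1-\theta_t\xi_t^v+146\,\theta_t^2
\le1-\theta_t\Big(\xi_t^v-\frac\gamma{Q_t}\Big).
\]
Let $\E_t$ denote expectation over $I_t$ given everything before it, including $\ell_t$. Point $i$ is drawn with probability $Q_t(i)/(nm_t)$, so
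\[
\E_t\big[1/\Pi_t^v(I_t)\big]\le1-b_t^v\le e^{-b_t^v}.
\]

\noindent\textbf{Change of measure.}
By the tower rule, $W^v=\prod_te^{b_t^v}/\Pi_t^v(I_t)$ has expectation at most one for each fixed $v$. The same holds for $W=\sum_v\pi^{\otimes k}(v)W^v$. On every run, Jensen's inequality gives $\E_\rho\log W^v\le\KL(\rho\|\pi^{\otimes k})+\log W$. Together with \eqref{eq:kl}, \eqref{eq:round} and \eqref{eq:pot}, this yields
\[
\eta\cdot(A)\le\E_\rho\log W^v+\E_\rho\sum_t\log\Pi_t^v(I_t)\le2H+\log W. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $H\le5\gamma^3T$. In both regimes $\Lambda\ge1$.

Let $T\le T_0$. Then $(\gamma k/\bar c)^4=\Lambda T_0/T=\Lambda e^{\Lambda-1}\le e^{4\Lambda}$, so $ke^{-\Lambda}\le\bar c/\gamma$. Also $\log Z\le\sum_{m\ge1}e^{-\Lambda m}\le2e^{-\Lambda}$. Hence
\[
H\le3\Lambda\bar c/\gamma+2\bar c/\gamma\le5\Lambda\bar c/\gamma=5\gamma^3T .
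\]

Let $T>T_0$. Then $\gamma=\beta\Lambda^{1/3}\bar c/k$, so $\beta s\le3k$. In the sum $\sum_{m\ge0}e^{-\beta2^m}$, at most $1+\log_2(1/\beta)$ terms have $\beta2^m\le1$. The others total at most $\sum_{m\ge0}e^{-2^m}<1$. Thus $Z\le3+\log_2(1/\beta)\le e^{1+\Lambda}$, and
\[
H\le3k+k(1+\Lambda)\le5k\Lambda=5\gamma^3T .
\]

Now \eqref{eq:decomp} and Lemmas~\ref{lem:B} and~\ref{lem:A} give
\[
\regret_T/L\le5\gamma T+450(1+2\gamma)\big(10\gamma T+\gamma^{-2}\log W\big).
\]
By Jensen's inequality $\E\log W\le0$. By Markov's inequality, $\log W\le\log(1/\delta)$ with probability at least $1-\delta$. This proves both bounds in terms of $\Gamma$.

For the explicit minimum, use $(k/T)^{1/3}=(\bar c/T)^{1/4}(T_0/T)^{1/12}$. If $T\le T_0$, then $\Lambda\le4\log(ek)$ and $\Gamma/(k/T)^{1/3}=\Lambda^{1/4}(T/T_0)^{1/12}=\cO(1)$. If $T>T_0$, then $\Lambda\le\log\log(e^eT)$ and $\Gamma/(\bar c/T)^{1/4}=\Lambda^{1/3}(T_0/T)^{1/12}=\cO(1)$. Since $\bar c\le2c$, both terms of the minimum bound $\Gamma T$ up to a constant in either regime.
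\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Track $K$ with every $\rho_j$ equal to the point mass at $0$. It starts at $k\log Z\le H$. By \eqref{eq:shrink}, each shrink step lowers it by at least $\gamma/2$. The update in round $t$ raises it by
\[
-\log\Pi_t^0(I_t)\le-\log(1-\theta_t(I_t))\le2\theta_t(I_t).
\]
Since $e_k\in\Delta_{k,s}$, Lemma~\ref{lem:A} gives $\E\sum_t\theta_t(I_t)=\eta\,\E\sum_tF_t(Q_t)\le\eta T+2H$. As $K\ge0$, the expected number of shrink steps is at most $\frac2\gamma(5H+2\eta T)=\cO(\gamma T)$.

Each shrink step and each update costs $\cO(k|\V|)$ operations. Finally, $\Gamma<1$ implies $\bar c<T$, and $\gamma\ge T^{-1/3}$. So $s\le3T^{4/3}$ and $|\V|=\cO(\log T)$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}
Both regimes follow from one construction, with $G$ groups, $S$ stages and $r$ hidden bits per group and stage.

\begin{lemma}\label{lem:construction}
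Let $G,r\ge1$ be integers, $S\in\{1,2^r\}$ and $m=2^r+S-1$. Put $R=1$ if $S=1$, and $R=m16^{S-1}$ otherwise. Suppose that $\gamma>0$ and
\begin{equation}\label{eq:cond}
Gm+2\le k,\qquad S\le T,\qquad 2G\gamma R\le c-2,\qquad \gamma R^2\le\tfrac1{100},\qquad \gamma^3T\le GrS .
\end{equation}
Then there is an instance satisfying Assumption~1 on which every player has $\E[\regret_T]\ge L\gamma T/100$ for some fixed loss sequence.
\end{lemma}

\begin{proof}
\textbf{Points.}
Let $d=Gr$, $\mathcal A=\{A\subset[m]:|A|<S\}$ and $M=|\mathcal A|$. If $S=1$ then $M=1$, and otherwise $M\le2^{2S-1}\le16^{S-1}$. So $M\le R$. For each $A\in\mathcal A$ fix an injection $\iota_A:\{0,1\}^r\to[m]\setminus A$. We call the elements $j=(g,y)$ of $[G]\times[m]$ \emph{candidates}.

Let $n$ be a multiple of $4GmdM$, and let $\X$ contain half of the points. Divide $\X$ into equal cells $C_j,C_j'$, two per candidate, each holding a fraction $1/(4Gm)$ of all points. Divide the other half into equal cells
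\[
E(g,A,b,z),\qquad g\in[G],\ A\in\mathcal A,\ b\in[r],\ z\in\{0,1\},
\]
each holding a fraction $1/(4dM)$ of all points.

\medskip\noindent\textbf{Components.}
Let $\lambda_l=16^{l-1}\gamma/2$ for $l\in[S]$. Put $\zeta=0$ if $S=1$, and $\zeta=\lambda_S$ otherwise. For a candidate $j=(g,y)$, define $\psi_j$ as follows. Whenever $\iota_A(\sigma)=y$, it equals $4G\lambda_{|A|+1}$ on the $r$ cells $E(g,A,b,\sigma_b)$, $b\in[r]$. It is zero elsewhere. Its mass $\varepsilon_j=\av{\psi_j}$ is at most $4G\lambda_S\cdot Mr/(4dM)=\lambda_S$, with equality if $S=1$. In both cases for $S$,
\begin{equation}\label{eq:small}
2\lambda_S\le\gamma R,\qquad 2(\varepsilon_j+\zeta)\le\gamma R,\qquad 2m\zeta\le\gamma R .
\end{equation}
Define
\[
\phi_0=2\cdot\mathbf 1_\X,\qquad
\phi_j=(1-\varepsilon_j-\zeta)\phi_0+4Gm\zeta\,\mathbf 1_{C_j}+\psi_j .
\]
These functions have mean one. By \eqref{eq:cond} and \eqref{eq:small}, they are nonnegative and at most $2+2G\gamma R\le c$. The $k$ components are the $Gm$ candidates, $k-Gm-1\ge1$ copies of $\phi_0$, and the uniform density. Every mixture is constant on each cell.

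\medskip\noindent\textbf{Losses.}
Draw $\sigma^{g,l}\in\{0,1\}^r$ independently and uniformly, for $g\in[G]$ and $l\in[S]$. Set
\[
A^{g,1}=\emptyset,\qquad y^{g,l}=\iota_{A^{g,l}}(\sigma^{g,l}),\qquad A^{g,l+1}=A^{g,l}\cup\{y^{g,l}\}.
\]
There are $S$ stages of $\tau=\lfloor T/S\rfloor$ rounds, and all later losses are zero. Note that $S\tau\ge T/2$ and $\gamma^3\tau\le d$.

Fix a stage $l$. The \emph{price} of $j=(g,y)$ is $\kappa_j=0$ if $y\in A^{g,l}$, and $\kappa_j=\lambda_l$ otherwise. Let $\chi$ vanish outside $\X$, and put
\[
\chi=1+\frac{\varepsilon_j-\kappa_j}{\lambda_S}\ \text{ on }C_j,\qquad
\chi=1-\frac{\varepsilon_j-\kappa_j}{\lambda_S}\ \text{ on }C_j'.
\]
Then $0\le\chi\le2$, and
\begin{equation}\label{eq:prices}
\av\chi=\tfrac12,\qquad\av{\chi\phi_0}=1,\qquad
\av{\chi\phi_j}=1-\varepsilon_j+\frac{\zeta(\varepsilon_j-\kappa_j)}{\lambda_S}=1-\kappa_j .
\end{equation}
For $S=1$, the last equality uses $\varepsilon_j=\kappa_j$.

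The \emph{active} cells are the $2d$ cells $E(g,A^{g,l},b,z)$. They form $d$ pairs, indexed by $(g,b)$. The cell with $z=\sigma_b^{g,l}$ is \emph{hot}. In each round of the stage, set $a_t=\chi/2$ on $\X$. At each point of each hot cell, let $a_t$ be an independent Bernoulli variable with mean $M\gamma^2/8\le1$. Set $a_t=0$ elsewhere. The whole sequence can be drawn before the game begins.

Let $\bar F_l$ be the expectation of $F_t$ in stage $l$, given $\sigma$. The identity $4/q=4-q+(q-2)^2/q$ gives
\begin{equation}\label{eq:cost}
8\bar F_l(q)=2-\av{\chi q}+\av{\frac{\chi(q-2)^2}q}+\frac1{4d}\sum_{E\text{ hot}}\frac{\gamma^2}{q(E)},
\end{equation}
where $q(E)$ denotes the value of $q$ on the cell $E$.

\medskip\noindent\textbf{The comparator.}
Let $u$ give weight $\gamma/(4G\lambda_l)=16^{1-l}/(2G)$ to each candidate $(g,y^{g,l})$. These candidates are distinct and their weights sum to less than one. The remaining weight goes to $\phi_0$.

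We bound the terms of \eqref{eq:cost} in stage $l$. Only the candidates selected at stages $l'\ge l$ have a positive price, so \eqref{eq:prices} gives
\[
2-\av{\chi q_u}=1+\frac\gamma4\sum_{l'\ge l}\frac{\lambda_l}{\lambda_{l'}}\le1+\frac\gamma4+\frac\gamma{60}.
\]
On $\X$,
\[
q_u-2=-2\sum_ju(j)(\varepsilon_j+\zeta)+4Gm\zeta\sum_ju(j)\mathbf 1_{C_j},
\]
with sums over candidates. The two terms have opposite signs. By \eqref{eq:small} and $u(j)\le1/(2G)$, each has size at most $\gamma R\le1$. So $\av{\chi(q_u-2)^2/q_u}\le\gamma^2R^2/2\le\gamma/200$. Finally, $q_u\ge\gamma$ on every hot cell, so the last term of \eqref{eq:cost} is at most $\gamma/4$. Altogether,
\begin{equation}\label{eq:comp}
8\bar F_l(q_u)\le1+\frac\gamma2+\frac\gamma{40}.
\end{equation}

\noindent\textbf{The player's cost.}
The values of a candidate $\phi_j$ on the active cells sum to at most $4d\kappa_j$. Indeed, for $j=(g,y)$ the sum is $4d\lambda_l$ if $y$ is in the image of $\iota_{A^{g,l}}$, which avoids $A^{g,l}$, and it is zero otherwise. The corresponding sum is $0$ for $\phi_0$ and $2d$ for the uniform density. By \eqref{eq:prices} and linearity, every mixture $q$ satisfies
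\[
2-\av{\chi q}\ge1+\frac1{4d}\sum_{E\text{ active}}q(E).
\]
For an active pair on which $q$ takes the values $q^0,q^1$, let
\[
D_z=q^0+q^1+\gamma^2/q^z-2\gamma\ge0,\qquad z\in\{0,1\}.
\]
Then \eqref{eq:cost} implies
\begin{equation}\label{eq:player}
8\bar F_l(q)\ge1+\frac\gamma2+\frac1{4d}\sum_{\text{active pairs}}D_{\mathrm{hot}} .
\end{equation}
With $y=q^0+q^1$ we have $1/q^0+1/q^1\ge4/y$. Two applications of AM--GM give
\begin{equation}\label{eq:avg}
\frac{D_0+D_1}2\ge y+\frac{2\gamma^2}y-2\gamma\ge\max\Big\{\frac{4\gamma}5,\ \frac y2\Big\}.
\end{equation}

\noindent\textbf{The player's information.}
Fix a stage and one of its active pairs, and condition on all other bits of $\sigma$. Until the end of this stage, the remaining bit only determines which cell of the pair is hot.

In each round of the stage, mark every point of both cells independently with probability $M\gamma^2/8$. We couple three runs up to the end of the stage. In run $z\in\{0,1\}$, the marked points of cell $z$ have $a_t=1$ and the other points of the pair have $a_t=0$. In the \emph{null} run, both cells have zero loss. The runs share all other losses, the player's internal randomness, and the uniform variables used to draw each $I_t$. The null run is independent of the marks.

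Let $y_t$ be the value of $q^0+q^1$ played in the null run. Let $\nu$ be the first round at which the sum of $y_t$ within the stage exceeds $2\gamma\tau$, or the last round of the stage if there is none. All sums below are over rounds of the stage. By \eqref{eq:avg}, the null run always satisfies
\[
\sum_{t\le\nu}\frac{D_0+D_1}2\ge\frac45\gamma\tau .
\]
The event $\{t<\nu\}$ is determined before $I_t$ is drawn. So the probability that the null run draws a marked point before round $\nu$ is at most
\[
\E\sum_{t<\nu}\frac{M\gamma^2}8\cdot\frac{y_t}{4dM}\le\frac{\gamma^3\tau}{16d}\le\frac1{16}.
\]
If it draws none, all three runs play the same weights through round $\nu$. Averaging over the bit and using $D_z\ge0$ gives
\[
\E\sum_tD_{\mathrm{hot}}\ge\frac{15}{16}\cdot\frac45\gamma\tau=\frac34\gamma\tau .
\]

\noindent\textbf{Conclusion.}
Given $\sigma$, the comparator $u$ is fixed and $w_t$ is independent of $a_t$. We may therefore sum \eqref{eq:player} and \eqref{eq:comp} over rounds to obtain
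\[
\E[\regret_T]\ge\frac L8\Big(\frac3{16}-\frac1{40}\Big)\gamma S\tau\ge\frac{L\gamma T}{100}.
\]
There are finitely many possible loss sequences, and one of them attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma_1=\min\{1,\Gamma'\}$ and $\gamma=\gamma_1/100$. By Lemma~\ref{lem:construction}, it suffices to choose $G,r,S$ satisfying \eqref{eq:cond}. From $c\ge3$ and $k\ge4$ we have
\[
\bar c\ge3,\qquad c-2\ge\bar c/4,\qquad k-2\ge\max\{k/2,\ 2\lfloor k/3\rfloor\}.
\]

\noindent\textbf{The case $T\le T_0$.}
Put $y=\gamma_1k/\bar c$. Then $y\ge1$, because $k\ge\bar c$ and $(\Gamma k/\bar c)^4=\Lambda T_0/T\ge1$. Also $k/y\ge3$. Choose
\[
S=1,\qquad G=\Big\lfloor\frac k{3y}\Big\rfloor\ge\frac k{6y},\qquad r=\Big\lfloor\log_2\frac{k-2}G\Big\rfloor .
\]
Since $(k-2)/G\ge\max\{2,y\}$, we have $r\ge\max\{1,\log_2y-1\}\ge(1+\log y)/3$. The first four conditions in \eqref{eq:cond} hold, the third because $2G\gamma\le\bar c/150$.

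For the fifth, let $\omega=\gamma_1^4T/\bar c=y^4T/T_0$. Then $\omega\le\Lambda=1+4\log y-\log\omega$. Whether $\omega\ge1$ or $\omega<1$, this gives $\omega\le4(1+\log y)\le12r$. Thus $\gamma_1^3T=\omega k/y\le72Gr$, and $\gamma^3T\le Gr$.

\medskip\noindent\textbf{The case $T>T_0$.}
Put $x=T/T_0$ and $\Lambda'=\min\{\Lambda,\log k\}$. We have $\Lambda\le1+(\log x)/e\le\sqrt x$, so
\[
\gamma_1=\Gamma'=\frac{\bar c}k\Big(\frac{\Lambda'}x\Big)^{1/3}\le\frac{\bar c}k\,x^{-1/6},
\qquad\gamma^3T=10^{-6}k\Lambda'.
\]
It is enough to find parameters with
\begin{equation}\label{eq:enough}
Gm+2\le k,\qquad R^2\le x^{1/6},\qquad GrS\ge10^{-6}k\Lambda' .
\end{equation}
Indeed, these imply $S\le k\le T_0<T$, as well as $\gamma R^2\le\bar c/(100k)\le1/100$ and $2G\gamma R\le\bar c/50$.

If $\Lambda'\le20$, then $S=r=1$ and $G=\lfloor k/3\rfloor\ge k/6$ satisfy \eqref{eq:enough}.

If $\Lambda'>20$, take $r=\lfloor\Lambda'/2\rfloor$, $S=2^r$ and $G=\lfloor(k-2)/m\rfloor$. Then $m<2S\le2\sqrt k\le k-2$. Hence $G\ge k/(8S)$ and $GrS\ge k\Lambda'/32$. Moreover, $\Lambda>20$ gives
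\[
S\le e^{\Lambda/2}\le e^{-10}(e+\log x)\le2e^{-10}\log x .
\]
Since $R\le32^S\le e^{4S}$, we conclude that $R^2\le e^{8S}\le x^{1/6}$. So \eqref{eq:enough} holds in this case as well.
\end{proof}

\end{document}
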